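# Chaos makes the recovery of differential equations robust

Claude

*Autonomous unpublished manuscript*

**Abstract.** An equation learned from data is useful only if it remains valid at states that were never observed. We ask when one noisy solution of an analytic differential equation in $\mathbb R^n$ determines the equation away from that solution. For generic equations in any dimension, and for all equations in dimension three, we prove that a solution whose closure contains a horseshoe does so with error $O(\epsilon^\theta)$ at noise level $\epsilon$, for some $\theta>0$. No lower bound on the dimension or the entropy of the horseshoe is needed. Solutions that converge to an equilibrium, a cycle or an analytic torus admit no such estimate. For almost every solution of a generic Axiom A system, robust identifiability is therefore equivalent to chaos, and in the chaotic case polylogarithmically many samples suffice. The proof rests on a propagation of smallness inequality for limit sets of non-conformal holomorphic contractions.

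## 1 Introduction

Symbolic and sparse regression are used to infer an equation $\dot u=F(u)$ in $\mathbb R^n$ from one measured solution (Schmidt and Lipson, 2009; Brunton et al., 2016). Scholl et al. (2023) gave rank conditions under which a solution determines its equation, and Hauger et al. (2024) adapted the resulting tests to noisy data. For analytic equations these tests need a Jacobian of full rank, which a trajectory never has when $n\ge2$. Other guarantees concern finite dictionaries without noise (Boullé et al., 2026) or whole families of trajectories (Pan and Bölcskei, 2026).

Shumaylov et al. (2025) proposed that chaos is what makes discovery from one trajectory possible. They prove uniqueness among analytic equations when the attractor has Hausdorff dimension above $n-1$, or above $n-2$ for almost every approaching trajectory. Their main stability estimate concerns a finite-dimensional model class and measures the error on the attractor. This leaves open the typical dissipative case, where the attractor has dimension far below $n$. It also leaves open how noise affects the equation away from the attractor.

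We address both questions. For a generic analytic $F$, every solution whose closure contains a horseshoe determines $F$ on any compact region, with an error that is a power of the noise level (Theorems 4 and 5). Solutions that settle on an equilibrium, a cycle or an analytic torus never do (Theorem 6). For generic Axiom A systems this gives an equivalence (Corollary 1).

In the language of complex analysis, we prove that generic horseshoes are not pluripolar. The closest result is due to Bianchi and He (2026). They show that measures of positive entropy do not charge pluripolar sets for classes of invertible holomorphic maps in complex dimension two, where the invariant manifolds are curves. Our main task is to handle invariant manifolds of higher dimension, in which a set of positive Hausdorff dimension can be pluripolar.

## 2 Background

Let $n\ge2$, and let $\Omega\subset\mathbb C^n$ be a bounded domain that is invariant under conjugation. Let $\mathcal A$ be the real Banach space of bounded holomorphic maps $\Omega\to\mathbb C^n$ that are real on $\Omega\cap\mathbb R^n$. We write $\|\cdot\|_X$ for the supremum norm on $X$.

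Throughout, $F\in\mathcal A$, and $u:[0,\infty)\to\mathbb R^n$ solves $\dot u=F(u)$. We assume that the closure $K$ of its trajectory is a compact subset of $\Omega$. We want to know $F$ on a compact set $Q\subset\Omega\cap\mathbb R^n$ with nonempty interior in $\mathbb R^n$, possibly far from $K$.

**Definition 1 (Robust uniqueness).** For $\epsilon\ge0$ let
$$E(\epsilon)=\sup\Big\{\|\tilde F-F\|_Q:\ \tilde F\in\mathcal A,\ \|\tilde F-F\|_\Omega\le1,\ \sup_{t\ge0}|\dot u(t)-\tilde F(u(t))|\le\epsilon\Big\}.$$
The equation is *robustly unique* for $u$ if $E(\epsilon)\le C\epsilon^\theta$ for some $C,\theta>0$ and all $\epsilon$.

Uniqueness in $\mathcal A$, in the sense of Scholl et al. (2023), is the weaker condition $E(0)=0$.

We abbreviate plurisubharmonic to psh. A set is *pluripolar* if some psh function $\psi\not\equiv-\infty$ on $\mathbb C^n$ equals $-\infty$ on it. We use three classical facts (Klimek, 1991).

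- **(P1)** A countable union of real-analytic submanifolds of $\mathbb R^n$ of positive codimension is pluripolar. Balls of $\mathbb R^n$ or $\mathbb C^n$ are not.
- **(P2)** If $S\subset\Omega$ is compact and not pluripolar, there is $\theta>0$ such that $\|h\|_Q\le\|h\|_S^\theta$ for all holomorphic $h$ with $\|h\|_\Omega\le1$.
- **(P3)** A nonempty compact set $S$ is not pluripolar if and only if there is $C$ such that $\|P\|_\Omega\le C^{\deg P}\|P\|_S$ for all polynomials $P$.

For hyperbolic dynamics we refer to Fisher and Hasselblatt (2019). By a *horseshoe* we mean a compact transitive hyperbolic set $\Lambda\subset\Omega\cap\mathbb R^n$ that is not a single orbit and is locally maximal. The last condition means that $\Lambda$ contains every complete orbit that stays in some neighborhood $U$ of $\Lambda$. Chaotic hyperbolic attractors are included.

Every horseshoe contains a saddle periodic orbit $\gamma$ with a transverse homoclinic orbit $\Gamma$. Conversely, every neighborhood of such a pair contains a horseshoe. Hence so does every attractor that contains $\Gamma$.

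Let $f$ be the return map to a hyperplane transverse to $\gamma$ at a point $p$. This map and its local invariant manifolds $W^u_{\rm loc}$ and $W^s_{\rm loc}$ extend holomorphically. The orbit $\Gamma$ passes through a point $q^u\in W^u_{\rm loc}$ and later through a point $q^s\in W^s_{\rm loc}$.

**Definition 2 (Nondegeneracy).** The orbit $\Gamma$ is *nondegenerate* if no nonzero holomorphic germ on $W^u_{\rm loc}$ at $p$ vanishes at $f^{-j}(q^u)$ for all large $j$, and the same holds for $W^s_{\rm loc}$ and $f^j(q^s)$. A horseshoe is nondegenerate if it contains such an orbit.

For $n=3$ both manifolds are curves, so every horseshoe is nondegenerate.

## 3 Methods

Subsection 3.1 proves the basic inequality for limit sets. We apply it to chaotic solutions in Subsection 3.2, show that nondegeneracy is generic in Subsection 3.3, and prove the converse in Subsection 3.4.

### 3.1 Propagation of smallness from limit sets

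Let $B_r=B(0,r)\subset\mathbb C^m$ and $B=B_1$. We need the following extension theorem.

**Theorem 1 (Ohsawa and Takegoshi, 1987).** *There is $C_m$ such that, for every psh $\varphi$ on $B$ and every $z_0\in B$ with $\varphi(z_0)>-\infty$, some holomorphic $h$ on $B$ satisfies $h(z_0)=1$ and $\int_B|h|^2e^{-\varphi}\le C_me^{-\varphi(z_0)}$.*

Fix $c\in(0,1/8]$. A *branching system* consists of a set of states. Each state $g$ and each $i\in\{0,1\}$ determine a new state $gi$ and a holomorphic map $\phi_{g,i}:B\to B_{1/8}$ with
$$c|v|\le|D\phi_{g,i}(z)v|\le|v|/8\qquad(z\in B,\ v\in\mathbb C^m).\tag{1}$$
For a word $w=i_1\dots i_l$ put $\phi_{g,w}=\phi_{g,i_1}\circ\phi_{gi_1,i_2}\circ\cdots$, with the identity for the empty word.

For an infinite word $\omega$ with initial segments $\omega|l$, the sets $\phi_{g,\omega|l}(B)$ shrink to a point $z_g(\omega)$. These points form the limit set $\mathcal K_g\subset\overline B_{1/8}$, and $z_g(w\omega)=\phi_{g,w}(z_{gw}(\omega))$.

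The next theorem turns a qualitative uniqueness property into a uniform estimate.

**Theorem 2.** *Let $Z\subset\overline B_{1/8}$ be a set on which no nonzero holomorphic function on $B$ vanishes. There is $\delta_0=\delta_0(m,c,Z)>0$ with the following property. Suppose that, for some $J\ge1$, every point of $Z$ is within $\delta_0$ of $\mathcal K_{g0^j}$ for all states $g$ and all $j\ge J$. Then there is $\vartheta=\vartheta(m,c,Z,J)\in(0,1)$ such that*
$$\sup_{B_{1/2}}\psi\le\vartheta\sup_{\mathcal K_g}\psi+(1-\vartheta)\sup_B\psi\tag{2}$$
*for all states $g$ and all psh $\psi$ that are bounded above on $B$.*

The proof repeatedly halves a doubling index, a strategy used for elliptic equations by Logunov and Malinnikova (2018). Using Theorem 1 to compare a psh function with a holomorphic one is an idea of Demailly (1992).

*Proof.* Assume $\psi\not\equiv-\infty$ and put $\nu(\psi)=\sup_B\psi-\sup_{B_{1/2}}\psi$. If $\nu(\psi)=0$, then $\psi$ is constant by the maximum principle. Otherwise, adding a constant and multiplying by a positive number makes $\psi$ *normalized*, meaning $\sup_B\psi=0$ and $\sup_{B_{1/2}}\psi=-1$.

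*Step 1: a bound along every branch.* Let $\psi$ be normalized. Fix $g$ and $\omega$, and put $z=z_g(\omega)$ and $M_l=\sup_B\psi\circ\phi_{g,\omega|l}$. All maps send $B$ into $B_{1/2}$, so
$$\nu(\psi\circ\phi_{g,\omega|l})\le M_l-M_{l+1}.$$
By (1) and lifting of segments, each map $\phi$ of the system satisfies $\phi(B(z',r))\supset B(\phi(z'),cr)$ whenever $B(z',r)\subset B$. Hence $\phi_{g,\omega|L}(B)\supset B(z,b^L)$ for $L\ge1$, where $b=c/2$. Summing gives
$$\sum_{l<L}\nu(\psi\circ\phi_{g,\omega|l})\le-M_L\le-\sup_{B(z,b^L)}\psi.\tag{3}$$

The function $\sup_{B(z,r)}\psi$ is convex in $\log r$. It is at least $-1$ at $r=5/8$ and at most $0$ at $r=7/8$. Since $1/\log(7/5)<3$, for $r\le5/8$ it is at least
$$-1-3\log\tfrac5{8r}\ge-3\log\tfrac1r.$$
So the right side of (3) is at most $AL$, where $A=3\log(1/b)$. Taking $\omega=00\dots$ and $L=2J$, we find $j\in[J,2J)$ with
$$\nu(\psi\circ\phi_{g,0^j})\le2A.\tag{4}$$
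This bound does not depend on $J$.

*Step 2: a better bound along one branch.* Put $\eta=1/(4A)$ and $\kappa=2m\log(1/b)/\eta$. Let $\mathcal H$ be the family of holomorphic $h$ on $B$ with
$$\int_B|h|^2\le C_me^{4\kappa},\qquad \max_{\overline B_{1/2}}|h|\ge1.$$
This family is compact for locally uniform convergence and does not contain $0$. Therefore $\inf_{h\in\mathcal H}\|h\|_Z=3\beta$ for some $\beta>0$. By equicontinuity, choose $\delta_0$ so that each $h\in\mathcal H$ varies by less than $\beta$ between points of $\overline B_{1/8}$ at distance at most $2\delta_0$.

Let $g'=g0^j$ with $j\ge J$, and let $\psi$ be any normalized function. Apply Theorem 1 to $2\kappa\psi$ at a point of $B_{1/2}$ where $\psi\ge-2$. The resulting $h$ satisfies $\int_B|h|^2e^{-2\kappa\psi}\le C_me^{4\kappa}$. Since $\psi\le0$, it lies in $\mathcal H$. Hence $|h(z)|\ge\beta$ at some $z\in\mathcal K_{g'}$. For $r\le b$, the submean inequality gives
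$$\beta^2\operatorname{vol}B(z,r)\le\int_{B(z,r)}|h|^2\le C_me^{4\kappa}\exp\Big(2\kappa\sup_{B(z,r)}\psi\Big).$$
Thus $\sup_{B(z,r)}\psi\ge-(m/\kappa)\log(1/r)-C'$, with $C'=C'(m,c,Z)>0$.

Fix an integer $L\ge2C'/\eta$. Then $\sup_{B(z,b^L)}\psi\ge-\eta L$. By (3), some word $v$ of length less than $L$ satisfies
$$\nu(\psi\circ\phi_{g',v})\le\eta.\tag{5}$$

*Step 3: iteration.* Apply (4), normalize again unless the function is constant, and apply (5). For every state $g$ and every $\psi$ we obtain a nonempty word $w$ of length at most $2J+L$ with
$$\nu(\psi\circ\phi_{g,w})\le\tfrac12\nu(\psi),\qquad \sup_B\psi\circ\phi_{g,w}\ge\sup_B\psi-A(2J+L)\nu(\psi).$$
The second inequality comes from Step 1. Both are trivial for constant $\psi$.

Repeat this with the state $gw$ and the function $\psi\circ\phi_{g,w}$, and continue. The losses form a geometric series. We get an infinite word $\omega$ such that, for all $l$,
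$$\sup_{\phi_{g,\omega|l}(B)}\psi\ge\sup_B\psi-C_1\nu(\psi),\qquad C_1=2A(2J+L).$$
By upper semicontinuity, $\psi(z_g(\omega))$ obeys the same bound. This is (2) with $\vartheta=1/C_1$. ∎

### 3.2 Chaotic solutions

We first transfer Theorem 2 to horseshoes.

**Theorem 3.** *Let $\Lambda$ be a nondegenerate horseshoe of $F$. There are a nonempty compact set $S\subset\Lambda$ and constants $C,a>0$ such that every psh $\psi\le1$ on $\Omega$ with $\psi\le0$ on $S$ satisfies*
$$\psi(z)\le C\operatorname{dist}(z,S)^a\qquad(z\in\Omega).\tag{6}$$
*The conclusion persists, with the same constants, for the continuation of $\Lambda$ to all fields in $\mathcal A$ that are close enough to $F$ on a suitable compact subset of $\Omega$.*

*Proof. Step 1: cross form.* We use the construction of Shilnikov (1967). Choose holomorphic coordinates $(x,y)$ on the section, real on real points, with $W^u_{\rm loc}=\{y=0\}$ and $W^s_{\rm loc}=\{x=0\}$. Arrange that the linear part of $f$ expands $|x|$ and contracts $|y|$. Rescale so that $f$ is nearly linear on $B_4\times B_4$ and the corresponding real flow segments stay in $U$.

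By the contraction principle, each $(x',y)\in B_3\times B_3$ determines a unique orbit segment of $f$ of length $N$ in this box that starts with second coordinate $y$ and ends with first coordinate $x'$. Its initial first coordinate $X^N(x',y)$ and final second coordinate $Y^N(x',y)$ are holomorphic. For a fixed $\lambda<1$ they satisfy
$$|X^N|\le\lambda^N|x'|,\qquad|Y^N|\le\lambda^N|y|.$$

Choose $q^u,q^s$ in $\mathbf B=B\times B$, and let $\tau$ be the transition map along $\Gamma$ from a neighborhood of $q^u$ to one of $q^s$. By transversality, $\tau(x,y)=(x',y')$ can be solved as $x=\xi(x',y)$, $y'=\zeta(x',y)$, with $\xi,\zeta$ holomorphic near $(0,0)$. For large $N$ and $(x',y)\in B_2\times B_2$, the system
$$s=X^N(x',\zeta(s,t)),\qquad t=Y^N(\xi(s,t),y)$$
is a contraction in $(s,t)$ near $0$. Its solution is holomorphic and of size $O(\lambda^N)$.

Put $f_0=f^N$ and $f_1=f^N\circ\tau\circ f^N$, and define
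$$(X_0,Y_0)=(X^N,Y^N),\qquad(X_1,Y_1)=\big(X^N(\xi(s,t),y),\,Y^N(x',\zeta(s,t))\big).$$
Then
$$f_i\big(X_i(x',y),y\big)=\big(x',Y_i(x',y)\big)\qquad(i=0,1).\tag{7}$$
The maps $X_i,Y_i$ are $O(\lambda^N)$ on $B_2\times B_2$. By Cauchy's estimate we can fix $N$ so that, on $\mathbf B$, they take values in $B_{1/8}$ and are $1/8$-Lipschitz for the norm $\max(|x|,|y|)$, with room to spare.

For points of $\mathbf B$, write $(x,y)\xrightarrow{i}(x',y')$ if $x=X_i(x',y)$ and $y'=Y_i(x',y)$. A *chain* is a sequence of points joined by such arrows. By the contraction principle, each bi-infinite word labels exactly one chain, which depends continuously on the word. By uniqueness this chain is real. For large $N$ its flow orbit stays in $U$. The points of bi-infinite chains therefore form a compact set $\Lambda_0\subset\Lambda$.

*Step 2: two branching systems.* A *horizontal disc* is the graph $y=g(x)$ of a holomorphic $1$-Lipschitz map $g:B\to B$. Take these discs as states. Let $\phi_{g,i}(x')$ be the unique solution $x$ of $x=X_i(x',g(x))$, and put
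$$(gi)(x')=Y_i\big(x',g(\phi_{g,i}(x'))\big).$$
Both $\phi_{g,i}$ and $gi$ are holomorphic and $1/8$-Lipschitz. Differentiating (7) gives the lower bound in (1), since $Df_i$ is bounded at the points involved. So this is a branching system.

A point $(x,g(x))$ starts a chain with word $w$ exactly when $x\in\phi_{g,w}(B)$. It starts an infinite chain exactly when $x\in\mathcal K_g$. Every point of the disc $gi$ has a predecessor on the disc $g$.

The defining equations give
$$\|\phi_{g,i}-\phi_{\tilde g,i}\|_B\le\tfrac17\|g-\tilde g\|_B,\qquad\|gi-\tilde gi\|_B\le\tfrac17\|g-\tilde g\|_B.\tag{8}$$
Summing a geometric series yields $|z_g(\omega)-z_{\tilde g}(\omega)|\le\|g-\tilde g\|_B$. The disc $g_*\equiv0$ is fixed by the symbol $0$. Hence every point of $\mathcal K_{g_*}$ is within $7^{-j}$ of $\mathcal K_{g0^j}$, for every $g$.

The homoclinic orbit gives the chain
$$\cdots\xrightarrow{0}f^{-2N}(q^u)\xrightarrow{0}f^{-N}(q^u)\xrightarrow{1}f^N(q^s)\xrightarrow{0}\cdots.$$
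So $\mathcal K_{g_*}$ contains $Z=\{f^{-Nj}(q^u):j\ge1\}$, where we identify $(x,0)$ with $x$. If a holomorphic $h$ vanishes on $Z$, then the germ $\prod_{l<N}h\circ f^{-l}$ vanishes at $f^{-j}(q^u)$ for all large $j$. Nondegeneracy forces $h=0$.

Theorem 2 therefore applies, with any $J$ such that $7^{-J}<\delta_0/2$. By symmetry it also applies to vertical discs $x=g(y)$ and backward chains. Let $\vartheta$ work for both systems.

*Step 3: the estimate on the section.* Let $\psi\le1$ be psh on $\mathbf B$ with $\psi\le0$ on $\Lambda_0$. Applying (2) successively along a word gives the following statement, and likewise its analogue for vertical discs and backward chains.

> (∗) Let $\alpha\ge0$. If $\psi\le\alpha$ at the points of a horizontal disc that start infinite forward chains, then $\psi\le\alpha+(1-\vartheta)^l$ at the points of that disc that start forward chains of length $l$.

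Suppose first that $z_0$ has an infinite backward chain $(z_{-j})$ and a forward chain of length $l$. Push the constant horizontal disc through $z_{-j}$ forward along the chain and let $j\to\infty$. By (8), we obtain limit discs through $z_0,z_{-1},\dots$, each the transform of the next.

All points of the limit disc through $z_0$ have infinite backward chains. Those that also start infinite forward chains lie in $\Lambda_0$. So (∗) with $\alpha=0$ gives $\psi(z_0)\le(1-\vartheta)^l$.

Now let $z_{-l},\dots,z_l$ be any chain. Pull the constant vertical disc through $z_l$ back to a vertical disc through $z_0$. All its points start forward chains of length $l$. By the previous paragraph, $\psi\le(1-\vartheta)^l$ at those of its points that have infinite backward chains. The vertical form of (∗) gives
$$\psi(z_0)\le2(1-\vartheta)^l.\tag{9}$$

By (7), each arrow is a biholomorphism between open sets. By compactness there are $r_0>0$ and $C_0>1$ such that every point within $r_0C_0^{-l}$ of $\Lambda_0$ is the middle point of a chain of length $2l$. Thus (9) gives $\psi\le C\operatorname{dist}(\cdot,\Lambda_0)^a$ on $\mathbf B$, for some $C$ and $a\in(0,1/2]$.

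*Step 4: the flow direction.* For small $t_0$, the flow $\Phi(t,z)$ is a local biholomorphism from $\{t\in\mathbb C:|t|<2t_0\}\times\mathbf B$ into $\Omega$. Put $I=[-t_0,t_0]$ and $S=\Phi(I\times\Lambda_0)$.

Let $\psi$ be as in the theorem. Step 3 applies to $\psi(\Phi(t,\cdot))$ for each $t\in I$. For fixed $z$, compare $\psi(\Phi(\cdot,z))$ with a multiple of the Green function of $\mathbb C\setminus I$. The maximum principle gives
$$\psi(\Phi(t,z))\le C\operatorname{dist}(z,\Lambda_0)^a+C\operatorname{dist}(t,I)^{1/2}.$$
This proves (6) near $S$. Away from $S$ it follows from $\psi\le1$.

*Step 5: perturbations.* With $N$ fixed, the construction of Step 1 depends continuously on the field. By the contraction estimates, the limit sets $\mathcal K_{g0^j}$ move by less than $\delta_0/2$ under a small perturbation, uniformly in $g$ and $j$. So Theorem 2 still applies with the same $c$, $Z$ and $J$, and Steps 3 and 4 are unchanged. ∎

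We can now state the recovery guarantee. Call a finite set of times $t_j$ *$\delta$-dense* if every point of $\Lambda$ is within $\delta$ of some $u(t_j)$.

**Theorem 4.** *Suppose that $K$ contains a horseshoe $\Lambda$ that is nondegenerate, or more generally satisfies the conclusion of Theorem 3. Then the equation is robustly unique for $u$. Moreover, for each $M$ there are $C,c_1,\theta>0$ such that the following hold for all $\delta$-dense times.*

1. *Let $\tilde u_j\in\Omega$ and $\tilde v_j$ be measurements of $u(t_j)$ and $\dot u(t_j)$ with errors at most $\epsilon$. Every $\hat F\in\mathcal A$ with $\|\hat F\|_\Omega\le M$ and $\max_j|\hat F(\tilde u_j)-\tilde v_j|\le M\epsilon$ satisfies*
$$\|\hat F-F\|_Q\le C\big(\epsilon+e^{-c_1\delta^{-a}}\big)^\theta.$$
2. *If $d\ge1$ and $\delta\le c_1d^{-1/a}$, the library matrix $G=(u(t_j)^\alpha)_{j,\,|\alpha|\le d}$ has full column rank and $\sigma_{\min}(G)\ge C^{-d}$.*

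*Proof.* Let $h$ be holomorphic with $\|h\|_\Omega\le1/e$, and let $\|h\|_S\le e^{-L}$ with $L\ge1$. Applying (6) to $1+L^{-1}\log|h|$ gives
$$|h(z)|\le\exp\big(-L+CL\operatorname{dist}(z,S)^a\big).\tag{10}$$
Hence $\|h\|_{B'}\le\|h\|_S^{1/2}$ on a fixed small closed ball $B'$ centered in $S$. By (P2), $\|h\|_Q\le\|h\|_S^\theta$ for a fixed $\theta>0$. Applied to the components of $(\tilde F-F)/e$, this proves robust uniqueness.

To pass to samples we follow the usual derivation of Markov inequalities (Pawłucki and Pleśniak, 1986). Let $h\ne0$, let $\|h\|_S=e^{-L}=|h(z)|$ with $z\in S$, and put $r=r_1L^{-1/a}$ for a small fixed $r_1$. By (10), $|h|\le e^{1-L}$ on $B(z,r)$.

If $\delta\le r/(4e)$, the Schwarz lemma shows that a sample point nearest to $z$ satisfies $|h(u(t_j))|\ge e^{-L}/2$. Otherwise $L\ge c_1\delta^{-a}$. In both cases,
$$\|h\|_S\le2\max_j|h(u(t_j))|+e^{-c_1\delta^{-a}}.$$

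For (1) we may assume that $\epsilon$ is small. Cauchy's estimate then gives $|\hat F-F|\le C\epsilon$ at the points $u(t_j)$. Apply the last inequality to the components of a fixed small multiple of $\hat F-F$.

For (2), let $h$ be a polynomial of degree at most $d$ with $\|h\|_\Omega=1/e$. By (P3) for $B'$, we have $L\le Cd$. If $c_1$ is small, the first case above holds, so $\max_j|h(u(t_j))|\ge C^{-d}$. By Cauchy's estimate, the coefficient vector of $h$ has norm at most $C^d$. ∎

The true field meets the constraints in (1) when $M$ is large. Thus any method that returns a bounded analytic fit to the data is accurate on all of $Q$. If only $u$ is measured, central differences with step $\epsilon^{1/3}$ give $\dot u$ up to $O(\epsilon^{2/3})$, which only changes $\theta$. Part (2) supplies a lower bound on the smallest singular value, a quantity that the test of Hauger et al. (2024) takes as an input.

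### 3.3 Generic equations

Let $\mathcal P_d\subset\mathcal A$ be the polynomial fields of degree at most $d$. Call a subset of $\mathcal A$ *negligible* if it is covered by countably many locally closed sets, each of which meets every translate of some $\mathcal P_d$ in a Lebesgue null set.

These locally closed sets have empty interior, so they are nowhere dense. The complement of a negligible set is therefore residual. It is also prevalent in the sense of Hunt et al. (1992).

**Theorem 5.** *For all $F\in\mathcal A$ outside a negligible set, every transverse homoclinic orbit of a hyperbolic periodic orbit is nondegenerate. For such $F$, the equation is robustly unique for every solution whose closure $K$ contains a horseshoe.*

*Proof.* We pass from smooth to analytic perturbations in the spirit of Broer and Tangerman (1986).

Given $(F,\gamma,\Gamma)$, choose a finite union $V\subset\Omega\cap\mathbb R^n$ of closed rational balls with $\gamma\cup\Gamma$ in its interior. For any integer $r\ge2$, the pair $(\gamma,\Gamma)$ has a unique continuation over a small open $C^r(V)$-ball $\mathcal U\ni F$ of smooth fields. We may give $\mathcal U$ a rational radius and a polynomial center with rational coefficients.

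A field has only countably many hyperbolic periodic orbits and transverse homoclinic orbits, and a continuation is determined by its value at the center. So only countably many continuations occur, and we can treat them one at a time.

We use the following observation. *Suppose that $\chi:\mathcal U\to\mathbb C$ is continuous, is not identically zero, and is real-analytic on finite-dimensional affine families in $\mathcal A\cap\mathcal U$. Then its zeros in $\mathcal A$ form a negligible set.*

Indeed, let $\mathcal N_d$ be the set of zeros $F'\in\mathcal A\cap\mathcal U$ for which $\chi$ does not vanish identically on $(F'+\mathcal P_d)\cap\mathcal U$. Polynomials are dense in $C^r(V)$, so the sets $\mathcal N_d$ cover the zero set. Each is relatively open in it, hence locally closed. The slices of $\mathcal U$ are convex, so analyticity shows that $\mathcal N_d$ meets every translate of $\mathcal P_d$ in a null set.

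We treat the contraction $f_*=f^{-1}|_{W^u_{\rm loc}}$ and the point $q=q^u$. The stable side is symmetric. Let $\lambda_1,\dots,\lambda_m$ be the eigenvalues of $Df_*(p)$.

*Step 1: the multipliers are generically independent.* For $k\in\mathbb Z^m\setminus\{0\}$ put
$$\chi=\prod_{\sigma\in S_m}\big(\lambda_{\sigma(1)}^{k_1}\cdots\lambda_{\sigma(m)}^{k_m}-1\big).$$
This function is symmetric in the eigenvalues, so it is continuous and analytic in the required sense. Small smooth perturbations that preserve $\gamma$ realize every real matrix near $Df(p)$ (Palis and de Melo, 1982, Chapter 3). Hence $\chi\not\equiv0$. Outside a negligible set, the numbers $\lambda^\alpha$, $\alpha\in\mathbb N^m$, are therefore pairwise distinct.

*Step 2: the homoclinic point is generically in general position.* Let $F$ have the property just obtained. Choose an integer $k$ with $\max_i|\lambda_i|^k<\min_i|\lambda_i|$, and take $r=k+1$. Choose $\mathcal U$ so small that this inequality persists and the $\lambda^\alpha$ with $|\alpha|<k$ remain distinct. Represent $W^u_{\rm loc}$ as a graph over a fixed linear space, with the fixed point at $0$.

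Solving degree by degree gives polynomials $\Pi_i$ of degree less than $k$ that vanish at $0$, have independent linear parts, and satisfy
$$\Pi_i\circ f_*=\lambda_i\Pi_i+O(|x|^k).$$
By the choice of $k$, the limits
$$\ell_i=\lim_{j\to\infty}\lambda_i^{-j}\,\Pi_i\circ f_*^j$$
converge geometrically, uniformly on $\mathcal U$ if it is small enough. They are Poincaré's linearizing coordinates, with $\ell_i\circ f_*=\lambda_i\ell_i$. In an analytic family the convergence is also locally uniform for nearby complex points and parameters. So $\chi=\prod_i\ell_i(q)$ is continuous and analytic in the required sense. Its zero set does not depend on the normalization of the $\ell_i$.

Now perturb $F$ smoothly in a small flow box around a point of $\Gamma$ away from $\gamma$. This leaves $f$ and the $\ell_i$ unchanged. It can compose the transition map $\tau$ with any small translation along $W^u_{\rm loc}$, and so move $q$ to any nearby real point of $W^u_{\rm loc}$. Hence $\chi\not\equiv0$. Outside a negligible set, all $\ell_i(q)$ are nonzero.

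*Step 3: these two properties imply nondegeneracy.* Write a nonzero germ as $h=\sum_\alpha h_\alpha\ell^\alpha$. For large $j$,
$$h(f_*^j(q))=\sum_\alpha h_\alpha\,\ell(q)^\alpha(\lambda^\alpha)^j,$$
with absolute convergence. Let $\mu$ be the largest $|\lambda^\alpha|$ with $h_\alpha\ne0$. After division by $\mu^j$, the right side is $o(1)$ plus a nontrivial finite combination of $j$-th powers of distinct numbers of modulus one. The mean square of such a combination over $j$ has a positive limit. So $h(f_*^j(q))$ cannot vanish for all large $j$.

The last assertion of the theorem follows from Theorem 4. ∎

### 3.4 Regular solutions

For solutions with simple long-time behavior, no power of the noise level is attainable.

**Theorem 6.** *Suppose that the limit set of $u$ lies in a countable union of real-analytic submanifolds of positive codimension. Then for every $\theta>0$ there is $c_\theta>0$ such that $E(\epsilon)\ge c_\theta\epsilon^\theta$ for $0<\epsilon<1$.*

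*If $u$ converges to a hyperbolic attracting equilibrium or periodic orbit, then in addition:*

1. *$E(\epsilon)\ge\exp\big(-C(\log(1/\epsilon))^{2/n}\big)$ for small $\epsilon$.*
2. *For all $A,\theta>0$ and small $\epsilon$, there is $\tilde F\in\mathcal A$ with $\|\tilde F-F\|_\Omega\le1$ and $\|\tilde F-F\|_Q\ge\epsilon^\theta$ whose solution from $u(0)$ is within $\epsilon$ of $u$ in $C^1([0,\epsilon^{-A}])$.*

*Proof.* The set $K$ is the union of the trajectory and its limit set, so it is pluripolar by (P1). Fix $R>2$. By (P3), after taking real or imaginary parts of coefficients, there are $d\ge1$ and a real polynomial $P$ of degree at most $d$ with
$$\|P\|_\Omega=1,\qquad\|P\|_K\le\rho:=2R^{-d}.$$
By (P3) for $Q$, we have $\|P\|_Q\ge C^{-d}$. This is at least $\rho^\theta$ if $R$ is large. Let $l$ be least with $\rho^l\le\epsilon$. The field $\tilde F=F+P^le_1$ shows that $E(\epsilon)\ge(\rho\epsilon)^\theta$.

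For (1), choose $r>0$ so that all solutions starting in $K$ extend holomorphically to $|t|<3r$, with values in $\Omega$. Let $L$ be a large integer. After time $O(L)$, the solution stays within $e^{-L}$ of its limit orbit. Cover this initial segment and the limit orbit by $O(L)$ orbit arcs of time radius $r$.

Require $P$ to vanish to order $L$ along the flow at each center. These are $O(L^2)$ real linear conditions, so they have a solution of degree $O(L^{2/n})$ with $\|P\|_\Omega=1$. The Schwarz lemma gives $|P|\le3^{-L}$ on the arcs, and Cauchy's estimate then gives $\|P\|_K\le Ce^{-L}$. Since $\|P\|_Q\ge\exp(-CL^{2/n})$ by (P3), assertion (1) follows.

For (2), put $\eta=\epsilon^{A+1}$. The first paragraph, used with a smaller exponent, gives a real polynomial $h$ with $\|h\|_\Omega\le1$, $\|h\|_K\le\eta$ and $\|h\|_Q\ge\epsilon^{\theta/2}$. Let $\tilde F=F+h^2e_1$. As long as the difference $w$ of the two solutions satisfies $|w|\le\eta$, we have
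$$\dot w=DF(u)w+O(\eta^2),\qquad w(0)=0.$$
The linear part is an exponentially decaying perturbation of the linearization along the limit orbit. Its forward transition matrices are therefore uniformly bounded. Hence $|w(t)|\le Ct\eta^2\le C\epsilon\eta<\eta$ for $t\le\epsilon^{-A}$. The bound $|w|\le\eta$ thus persists on the whole interval, and $|w|+|\dot w|\le C\eta\le\epsilon$. ∎

Part (2) applies to every algorithm: the two equations can produce identical noisy data, so any estimate errs by at least $\epsilon^\theta/2$ on one of them. Combining the theorems gives the equivalence.

**Corollary 1.** *Let $F$ lie outside the negligible set of Theorem 5. Suppose that its flow satisfies Axiom A in a trapping region with compact closure in $\Omega\cap\mathbb R^n$. For Lebesgue almost every initial value in this region, the following are equivalent:*

1. *The equation is robustly unique for $u$.*
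2. *The flow on the limit set of $u$ has positive topological entropy.*

*In that case there are $b,\theta>0$ such that, for small $\epsilon$, $O((\log(1/\epsilon))^b)$ equally spaced measurements of $(u,\dot u)$ with error $\epsilon$ determine $F$ on $Q$ up to $O(\epsilon^\theta)$, in the sense of Theorem 4.*

*Proof.* By Bowen and Ruelle (1975), almost every solution is equidistributed with respect to the SRB measure of one of finitely many attractors. This measure has full support, so the limit set is the attractor. If the attractor is an equilibrium or a periodic orbit, its entropy is zero and Theorem 6 applies. Otherwise it is a horseshoe, its entropy is positive, and Theorems 4 and 5 apply.

In the second case, the SRB measure is the image, under a Hölder coding, of the suspension of a Gibbs measure on a mixing subshift of finite type. For some $C\ge1$ there are at most $e^{Cl}$ admissible words of length $l$. Given all symbols up to a bounded gap before a position, each such word occurs at that position with probability at least $e^{-Cl}$.

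By Borel–Cantelli, almost every sequence contains all these words between positions $e^{3Cl}$ and $2e^{3Cl}$, for all large $l$. The corresponding orbit therefore comes within $\delta$ of every point of the attractor by time $\delta^{-C'}$, for small $\delta$.

Since these visits occur at late times, the same holds on the stable manifold of the orbit. By absolute continuity of the stable lamination, it holds almost everywhere in the basin. Sample at spacing comparable to $\delta$, and take $\delta$ to be a small multiple of $(\log(1/\epsilon))^{-1/a}$ in Theorem 4. ∎

## 4 Examples

**The Lorenz system.** For the classical parameters, the Lorenz attractor is singular-hyperbolic (Tucker, 2002). It is a homoclinic class (Arroyo and Pujals, 2007), so it contains a horseshoe. Almost every solution in its basin accumulates on all of it (Araújo et al., 2009). Since $n=3$, Theorem 4 applies without any genericity assumption. One noisy Lorenz trajectory determines the vector field on any fixed ball with error $O(\epsilon^\theta)$.

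**Thin attractors in high dimension.** Take a polynomial field in $\mathbb R^3$ with a chaotic hyperbolic attractor, for example an approximation of a suspended Plykin attractor. Add the equations $\dot z=-Rz$ for $z\in\mathbb R^{n-3}$, where $n\ge5$. The attractor lies in $\{z=0\}$, so Theorem 6 rules out robust uniqueness. The exceptional set in Theorem 5 is therefore necessary.

For large $R$, the attractor of every small perturbation still lies in a three-dimensional $C^{100}$ submanifold (Hirsch et al., 1977). Its dimension is at most $3\le n-2$, so the dimension criteria of Shumaylov et al. (2025) do not apply. Nevertheless, by Theorems 3 to 5, an open and dense set of these perturbations is robustly unique for almost every solution in the basin. When $\Omega$ is a ball, the persistence in Theorem 3 and polynomial approximation also give open sets of polynomial fields, of sufficiently high degree, with this property.

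**A spiral sink.** A nonconstant solution of a linear spiral sink in the plane determines its equation among analytic equations (Shumaylov et al., 2025, Example 4.4). By Theorem 6, it does not do so robustly. Noise thus separates chaotic from regular solutions in cases where exact uniqueness does not.

## 5 Discussion

The results concern all bounded analytic equations, or polynomial libraries of growing degree. For a fixed small library a limit cycle can be informative enough, in line with the experiments of Gallo et al. (2026).

Several limitations remain. The exponent $\theta$ comes from a compactness argument and may be very small. For $n\ge4$ we do not prove that almost every polynomial field of a prescribed degree is nondegenerate. Outside the Axiom A setting, limit sets that contain no horseshoe and are not covered by Theorem 6 remain undecided. Finally, extending the results to chaotic PDEs would require a version of Theorem 2 for infinite-dimensional stable manifolds.

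## 6 Conclusion

For generic analytic equations, one solution whose closure contains a horseshoe determines the equation far from the data with Hölder stability, however thin the horseshoe is. Solutions that settle on equilibria, cycles or analytic tori cannot. For almost every solution of a generic Axiom A system, robust identifiability and chaos coincide.
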